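# Distributed Nonconvex Optimization in Fixed Dimension: Optimal Bit Complexity and the Exponential Price of a Shorter Downlink

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed gradient methods shrink each message to a few bits per coordinate, but they still communicate at every iteration. In a fixed dimension $d$ one could hope for far less communication: workers may compute without limit, and an $\epsilon$-stationary point takes only $O(d\log(1/\epsilon))$ bits to describe. We prove that this is impossible. Suppose that $n$ workers hold $L$-smooth functions whose average has initial gap $\Delta$, and put $T=L\Delta/\epsilon^2$. For every $d\ge\max\{400,\log n\}$ and all sufficiently small $\epsilon$, the randomized communication complexity is $\Theta(d\sqrt n\,T)$ bits. The lower bound allows arbitrary local computation, encoding and interaction, and the dimension does not grow with the accuracy. An optimal protocol broadcasts $O(dT)$ bits from the server. We show that shortening this downlink by a large factor $\kappa$ requires $T\kappa^{\Omega(d)-1}$ uplink bits, and that $nT\kappa^{O(d)}$ suffice.

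## 1 Introduction

Communication between a server and its workers is a main cost of distributed training. Error feedback (Karimireddy et al., 2019) and Markov compression (Richtárik et al., 2021) let gradient methods tolerate very coarse messages. With CD-Adam, Wang, Lin and Chen (2022) showed that even an adaptive method can compress both directions to about one bit per coordinate and keep its order of iteration complexity.

Such results bound the cost of an iteration. They leave open how many bits the optimization problem itself requires, a question that Tsitsiklis and Luo (1987) posed for convex objectives. It is sharpest when the model is fixed and the accuracy improves. For convex problems in this regime, cutting-plane methods need only polylogarithmically many bits in $1/\epsilon$. For nonconvex problems, a worker could examine its whole function and send a summary that replaces many gradients. Oracle lower bounds do not exclude this. The known lower bounds for compressed methods restrict the messages and let the dimension grow as $\epsilon\to0$.

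This paper determines the cost in fixed dimension for unrestricted protocols. Our contributions are as follows.

- **Optimal bit complexity.** In every dimension $d\ge400$, any protocol sends $\Omega(dT)$ bits, even with two workers. If also $d\ge\log n$, the optimal cost is $\Theta(d\sqrt n\,T)$, with no logarithmic gap.
- **A tradeoff between the two directions.** A downlink of $O(dT)$ bits is compatible with optimal uplink. It can be shortened further, but only at a price exponential in $d$. Our bounds on this price agree up to the constant in the exponent when $d$ is large compared with $\log n$.
- **Tools.** We split a multiscale landscape between two parties so that neither can locate its valley and no spurious stationary point appears. We also prove a data processing inequality for interactive Gaussian mean estimation that holds for every bounded prior.

## 2 Related Work

**Compressed methods and restricted lower bounds.** MARINA (Gorbunov et al., 2021) combines compression with recursive gradient estimation, as in SPIDER (Fang et al., 2018). Our first upper bound combines these ideas with Markov compression and is included to show tightness. Arjevani and Shamir (2015), Huang et al. (2022), Gruntkowska et al. (2024) and Tyurin (2025) prove lower bounds for structured algorithms or prescribed compressors in high dimension.

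**Unrestricted protocols.** Following Tsitsiklis and Luo (1987), Alistarh and Korhonen (2021) and Ghadiri et al. (2024) study the bit complexity of approximate minimization. Babichenko, Dobzinski and Nisan (2019) treat local search on graphs, and Babichenko and Rubinstein (2020) treat potential games. These works do not give the rate $T$ for stationary points.

**Oracle complexity.** Carmon et al. (2020) proved that $\Omega(T)$ queries are necessary in high dimension. Peng, Tang and Jia (2026) obtained the factor $\sqrt n$ for individually smooth finite sums, by spreading a signal of relative size $n^{-1/2}$ over the components. We use the same scaling. Low dimensions were studied by Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). The preprints arXiv:2612.39689 and arXiv:2612.42959 establish oracle optimality of gradient descent in fixed dimension, and arXiv:2612.46252 uses recursively nested random paths. We claim no novelty for hiding a valley at several scales. Our task is to hide it from parties who see their entire functions.

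**Techniques.** We use instances with two solutions as in critical block sensitivity (Huynh and Nordström, 2012; Göös and Pitassi, 2014; Göös and Rubinstein, 2018). We also borrow resampling the tail of a path (Aaronson, 2006), the cut-and-paste identity (Bar-Yossef et al., 2004), reversible erasure (Bennett, 1989) and regularization by envelopes (Lasry and Lions, 1986). Our Gaussian inequality is related to Braverman et al. (2016) and to the relay-channel bounds of Liu and Özgür (2020).

## 3 Problem Formulation

We seek a point with $\|\nabla f(x)\|\le\epsilon$, where
$$f=\frac1n\sum_{i=1}^nf_i,\qquad f_i:\mathbb R^d\to\mathbb R .$$

**Assumption 3.1 (Smoothness).** Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.2 (Bounded gap).** $f(0)-\inf f\le\Delta$.

We assume neither bounded gradients nor similarity between workers. Throughout, $T=L\Delta/\epsilon^2$, and logarithms are natural.

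**Definition 3.3 (Protocol).** Worker $i$ knows all of $f_i$, the server has no input, and everyone shares a random string. In each round, every worker sends a possibly empty word that depends on its function and the earlier broadcasts. The server then either outputs a point or broadcasts a nonempty word. Words belong to prefix-free codes determined by the history common to sender and receivers. All maps are measurable and otherwise arbitrary.

On every instance, the output must be $\epsilon$-stationary with probability at least $2/3$. The *uplink* $U$ and *downlink* $D$ are the worst-case total numbers of bits sent by the workers and by the server. A broadcast is counted once.

For a fixed random string there are at most $2^U$ executions and at most $2^{D+1}$ sequences of broadcasts. The model includes stochastic, adaptive and local-training methods with any compressor.

## 4 Existing Arguments and Drawbacks

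**Counting outputs.** Gradient descent finds an $\epsilon/2$-stationary point within distance $O(\Delta/\epsilon)$ of the origin, and precision $\epsilon/(2L)$ suffices to describe it. Counting answers therefore cannot prove more than $O(d\log T)$ bits.

**Chains and direct sums.** A zero-chain gives each unit of progress its own coordinate, so it requires $d\gtrsim T$. Encoding $T$ independent problems in the answer meets the same obstacle, because the answer is too short to hold their solutions. In fixed dimension, coordinates must be erased and reused.

**Splitting an oracle instance.** A worker who holds the valley of a hard function can follow it without communicating. Each worker therefore needs many false valleys, and these must not create stationary points in the sum. Moreover, the hidden objects at the finest scale have a size independent of $\epsilon$, while their number tends to infinity. No union bound over them is available.

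## 5 Proposed Construction

We divide the workers into two groups, called Alice and Bob.

**Scales.** Let $m=\lfloor(d-2)/6\rfloor\ge66$. The coordinates are a clock $\tau\in\mathbb R$, five registers $y=(y_0,\dots,y_4)\in\mathbb R^{5m}$, a vector $z\in\mathbb R^m$ and a scalar $v$. Any remaining coordinates are ignored. Write $x=(\tau,y)$ and $u=y_0$.

The letters $c,C$ in estimates denote positive absolute constants. Fix an integer $s\ge s_0$, where $s_0$ is a sufficiently large absolute constant, and put $t=s^{10^4}$. For $j\ge0$ let
$$\lambda_j=s^{(6/5)^j},\quad \rho_j=\lambda_j^4,\quad R_j=\lambda_j^{4.5},\quad W_j=3\lambda_j^3,\quad N_j=\lceil\lambda_j^{m/3}\rceil .$$
For $j\ge1$ these satisfy
$$3\sum_{i<j}R_i\le\rho_j/100,\qquad W_j\le\rho_{j-1}/100.\tag{1}$$

**Schedule.** Algorithm 1 is a public list of steps that add and remove variables, called *keys* and *tokens*. It uses two *operations* of three steps each:

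- Create$(c)$ adds a token, adds the key $c$, and removes the token.
- Erase$(c)$ adds a token, removes the key $c$, and removes the token.

> **Algorithm 1: Run$(j)$**
> 1. If $j=0$, perform one *stage* step, which adds a new key, and return.
> 2. Create$(c)$ for a new key $c$.
> 3. Repeat $\lceil\lambda_j\rceil$ times:
>    - perform an *open* step;
>    - call Run$(j-1)$, which leaves one new key $e$;
>    - perform a *close* step;
>    - Create$(c')$ for a new key $c'$, then Erase$(e)$, then Erase$(c)$;
>    - let $c'$ take the role of $c$.

Steps and variables introduced directly by Run$(j)$ have *level* $j$. The full schedule is Run$(J)$ for some $J\ge1$, with its outermost loop shortened to any positive number of iterations. Let $K$ be its number of stages. It leaves a single key, $c_{\rm last}$.

A key of level $j$ has a value $(\text{index},\text{color})\in\mathbb Z_{N_j}\times[4]$. The token of an operation on $c$ takes values in the index group of $c$. We encode the values of a level-$j$ variable by points of $\mathbb R^m$ with norm at most $R_j$ and mutual distance at least $\rho_j$. A maximal packing supplies at least $(R_j/\rho_j)^m\ge4N_j$ such points.

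Level-0 keys use register 0, and tokens use register 4. Other keys use registers 1–3, with $c'$ avoiding the registers of $c$ and $e$. Thus the live variables in a register have distinct levels, and a variable being added or removed has the lowest level in its register. At most three live variables share a level. During a step of level $j$, all live variables have level at least $j-1$.

A *frame* is the moment before or after a step. A *state* $p$ of a frame assigns values to its live variables. Its position $\operatorname{pos}(p)\in\mathbb R^{5m}$ is the sum of their codes, each placed in its register.

**Tables.** The *context* of a key of positive level consists of the higher-level keys that are live when it is created. These keys outlive it. Level-0 keys have empty context. Alice and Bob hold tables $\alpha$ and $\beta$ with two kinds of entries.

- A *color entry* names a key $c$, together with indices for $c$ and its context. It stores an element of $[4]$.
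- A *share entry* names an operation on a key $c$, together with indices for all other keys live during that operation. It stores an element of the index group of $c$.

A state selects entries through its indices. Alice *owns* a state if every key has the color prescribed by $\alpha$ and the token, if present, equals her share. Bob owns a state if every key has the color prescribed by $\beta$ and, whenever a token and its key $c$ are both live,
$$\text{index of }c=\text{token}+\text{Bob's share}.$$

A *path* $P$ assigns an index $P(c)$ to every key of the schedule. An entry is *on* $P$ if its indices agree with $P$. The tables are *planted on $P$* if:

- $\alpha=\beta$ at the color entries on $P$, and $\alpha\ne\beta$ at all other color entries;
- $\alpha+\beta=P(c)$ at every share entry on $P$ that belongs to an operation on $c$.

In that case each frame has exactly one state owned by both parties (Lemma B.1). We call it *true*.

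**Wells.** The schedule starts at time $\tau=\rho_{J+1}$. A step of level $j$ lasts $\rho_{j+1}$, and the last step ends at $\tau_{\rm end}$. The *ramp* of a step is a fixed smooth monotone profile, rescaled to the step, that rises from 0 to 1 during its second eighth.

A *well* is a function $b(\tau)+\operatorname{dist}(y,B(\tau))^2$, with *floor* $b$ and convex *base* $B$. Each party builds three kinds of wells from the states it owns.

1. *Tubes* have a point as base and floor $-\tau+(\tau-\tau_{\rm end})_+^2$. Before the schedule, after it, and during open and close steps, there is a tube at the position of each owned state. During a step of an operation, there is a tube for each owned state of the larger of its two frames. The code of the moving variable is multiplied by the ramp if it is being added, and by one minus the ramp if it is being removed.

2. *Rooms* exist from the start $\tau_0$ of an open step to the end of the matching close step, which starts at $\tau_1$. Each owned state $p$ at the opening has a room. At level $j$, its base is a ball about $\operatorname{pos}(p)$ whose radius ramps from 0 to $\rho_j/10$ during the open step. Its floor is $\tau-2\tau_0+1+(\tau-\tau_1)_+^2$. There is also a *root* room of level $J+1$ for $\tau\ge0$, with center 0 and floor $\tau+1$. Its radius is a smooth convex function that vanishes on $[0,1]$ and has slope 1 on $[2,\infty)$.

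3. *Discs* exist during a stage, one for each owned state $p$ of the earlier frame. The base is $\operatorname{pos}(p)$ plus a ball in register 0 whose radius ramps from 0 to $R_0$. The floor is $-\tau+(\tau-\tau')_+^2$, where $\tau'$ is the three-quarter point of the stage. During the second half of the stage there is also a tube at each owned state of the later frame.

Let $G_A(x)$ and $G_B(x)$ be the minima of the two parties' wells. For planted tables, let $G(x)$ be the minimum of the *true wells*, namely the root and the wells of true states.

**Hints.** Put $M=t^m$, and fix $e_1,\dots,e_M\in\mathbb R^m$ with norm at most $10t$ and mutual distance at least 10. For stage $k$, Alice holds a map $h_k$ from $[M]$ to the values of a level-0 key. Bob's group holds a vector $\zeta_k\in\mathbb R^m$. Let $\sigma_k$ be the true value of the key added in stage $k$. The hints are *correct* if for each $k$ there is $w_k\in[M]$ with
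$$\|\zeta_k-e_{w_k}\|\le1,\qquad h_k(w_k)=\sigma_k .$$

Let $\chi$ be a smooth cutoff that equals 1 on $[0,2]$ and 0 on $[4,\infty)$. Let $\theta_k(\tau)$ be a smooth cutoff that equals 1 within distance 1 of stage $k$ and 0 beyond distance 2. Their first two derivatives are bounded by $C$. On $\mathbb R^m$, put $S(a)=\chi(2\|a\|/t^2)\,a$. Let $\Phi(a)=\|a\|^2/2$ for $\|a\|\le t^2$, and $\Phi(a)=t^2\|a\|-t^4/2$ otherwise. Define
$$H_B^\zeta=t^{-4}\Big[\Phi(z)-\sum_k\theta_k(\tau)\langle\zeta_k,S(z)\rangle\Big],$$
$$H_A=t^{-8}\Big[\Phi(u)-\sum_{k,w}\theta_k(\tau)\,\chi(\|z-e_w\|)\,\langle\operatorname{code}(h_k(w)),S(u)\rangle\Big].$$

**Local functions.** For $X\in\{A,B\}$ let
$$g_X(x)=\max_{x'}\Big\{G_X(x')-\frac t2\|x'-x\|^2\Big\},$$
$$F_X(x,v)=\min_{x',v'}\Big\{2\big(g_X(x')-v'\big)_++\frac{t^{20}}2\|(x',v')-(x,v)\|^2\Big\}.$$
Each of the $n_A=\lfloor n/2\rfloor$ workers of Alice holds $\frac n{n_A}(v+F_A+H_A)$. Each of the $n_B=\lceil n/2\rceil$ workers of Bob has its own vectors $\zeta_i=(\zeta_{i,k})_k$ and holds $\frac n{n_B}(F_B+H_B^{\zeta_i})$. With $\zeta$ the mean of the $\zeta_i$,
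$$f=v+F_A+F_B+H_A+H_B^\zeta.\tag{2}$$

**Construction overview.** The first three terms of (2) imitate $\max\{G_A,G_B\}$, and this maximum removes every false well. Descent moves forward in time inside the true tube and backward in the rooms. To cross stage $k$, Bob's hint moves $z$ to $e_{w_k}$, and Alice's hint then moves $u$ to the next tube. Old keys are erased, so five registers suffice for any $K$. High-level steps are rare enough that the time per stage does not grow with $K$.

## 6 Complexity Analysis

There are absolute constants $c,C>0$ such that the following two theorems hold whenever $n\ge2$, $d\ge400$ and $T\ge Cn$.

**Theorem 6.1 (Bit complexity).** Under Assumptions 3.1 and 3.2:

(a) Every protocol, whatever its downlink, has
$$U\ge c\,d\,T\max\{1,n^{1/2-C/d}\}.$$

(b) Some protocol has $U\le Cd\sqrt n\,T$ and $D\le CdT$.

In particular, if $d\ge\log n$, the least uplink and the least total communication are both $\Theta(d\sqrt n\,L\Delta/\epsilon^2)$.

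**Theorem 6.2 (Price of a shorter downlink).** Under the same assumptions, let $C\le\kappa\le T$.

(a) Every protocol with $D\le dT/\kappa$ has $U\ge T\kappa^{cd-1}$.

(b) Some protocol has $D\le dT/\kappa$ and $U\le nT\kappa^{Cd}$.

Parts (b) are proved in Appendix A, and parts (a) in Appendices B and C.

**Remark 6.3.** There is no upper limit on $T$. For every fixed $n\ge2$ and $d\ge400$, the bit complexity is $\Theta(\epsilon^{-2})$ as $\epsilon\to0$.

**Remark 6.4.** Local training cannot change the order of the number of rounds. Suppose that $d\ge\log n$ and that every message has at most $p$ bits per coordinate. A method with at most $T/(\kappa p)$ rounds has $D\le dT/\kappa$ and $U\le ndT/\kappa$. For a large constant $\kappa$, this contradicts Theorem 6.2(a). Hence $\Omega(T/p)$ rounds are necessary, whatever the workers compute between them.

## 7 Conclusion

In a sufficiently large fixed dimension, unlimited local computation and arbitrary coding improve on compressed variance-reduced gradient descent by at most a constant factor in the worst case. Its downlink can be shortened, but only at a cost exponential in the dimension.

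Our constants are very large, and we have not optimized them or the threshold 400. We leave open the factor $n^{C/d}$ when $d\ll\log n$, the exact exponent in Theorem 6.2, and the tradeoff between rounds and bits when broadcasts are long.

## A Compression Schemes

In this appendix we rescale so that $L=\epsilon=1$ and $\Delta=T$.

**Dithered quantizer.** With a fresh shared vector $\vartheta$ uniform on $[-1/2,1/2]^d$, let
$$\mathcal C_r(a)=\frac r{\sqrt d}\Big(\operatorname{round}\big(\sqrt d\,a/r+\vartheta\big)-\vartheta\Big).$$
The error has mean zero and norm at most $r/2$. If $\|a\|\le R$, the rounded vector has norm at most $\sqrt d(1+R/r)$. By a volume bound, it can be sent with $O(d\log(2+R/r))$ bits.

**Initialization.** Each worker rounds $100\sqrt d\,\nabla f_i(0)$ to an integer vector. Since $\|\nabla f(0)\|^2\le2T$, the sum of these vectors lies among the integer points of a known ball, of which there are at most $(Cn\sqrt T)^d$. Modulo a prime exceeding the square of this number, some linear form is injective on these points, because a random form is injective with positive probability.

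Each worker sends the value of that form, using $O(d\log(nT))$ bits. The server adds the values and recovers a vector $v^\circ$ with $\|v^\circ-\nabla f(0)\|\le0.01$.

**Proof of Theorem 6.1(b).** Put $\gamma=0.01$, $q=\lceil\sqrt n\rceil$, $x_0=0$ and $\hat g_i=0$. The server maintains a gradient estimate $v_k$ and broadcasts the step
$$x_{k+1}-x_k=-\gamma\,\mathcal C_1(v_k/\|v_k\|),$$
where $0/0=0$. The step has norm at most $1.5\gamma$. The estimate is formed as follows.

- If $q$ divides $k$, every worker sends $\mathcal C_{\gamma q}(\nabla f_i(x_k)-\nabla f_i(0)-\hat g_i)$, which is added to $\hat g_i$. Then $v_k=v^\circ+\frac1n\sum_i\hat g_i$.
- Otherwise, $q$ workers are drawn independently using the shared string. Each sends $\mathcal C_\gamma(\nabla f_i(x_k)-\nabla f_i(x_{k-1}))$, and the mean of these vectors is added to $v_{k-1}$.

Each quantizer's argument has norm at most twice its subscript, so each message has $O(d)$ bits. A full update has variance at most $(\gamma q/2)^2/n\le\gamma^2$. Each of the next $q-1$ updates adds a martingale increment of variance at most $4\gamma^2/q$. Hence $\mathbb E\|v_k-\nabla f(x_k)\|\le0.04$.

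By smoothness,
$$f(x_{k+1})\le f(x_k)-\tfrac\gamma2\|\nabla f(x_k)\|+2\gamma\|v_k-\nabla f(x_k)\|+\tfrac98\gamma^2 .$$
After $\lceil10^4T\rceil$ steps, a uniformly random iterate has expected gradient norm at most $0.02+0.16+0.03<1/3$. Markov's inequality gives the success probability. The downlink is $O(dT)$, and the uplink is $O(d\sqrt nT+nd\log(nT))=O(d\sqrt nT)$. ∎

**Proof of Theorem 6.2(b).** Put $R=\kappa^2$, and fix a $0.01$-net $\mathcal N$ of the ball of radius $R$, with $|\mathcal N|\le(CR)^d$. Each phase has a public center $x^\circ$, initially 0. Worker $i$ and the server share an estimate $\hat g_i$ within $0.01$ of $\nabla f_i(x^\circ)-\nabla f_i(0)$.

The worker sends $\mathcal C_{0.02}(\nabla f_i(x)-\nabla f_i(0)-\hat g_i)$ for every $x\in x^\circ+\mathcal N$. The server then knows a vector $v(x)$ within $0.03$ of $\nabla f(x)$ throughout the ball about $x^\circ$.

It iterates $x\leftarrow x-v(x)/(2\|v(x)\|)$ and outputs $x$ once $\|v(x)\|\le0.9$. Each step lowers $f$ by at least $1/4$. If $\|x-x^\circ\|$ reaches $R-1$, the server broadcasts the nearest net point, which becomes the next center.

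Every such phase takes at least $R$ steps. There are therefore at most $4T/R$ broadcasts, of $O(d\log R)$ bits each, and $D\le dT/\kappa$. The uplink is at most $Cn(1+4T/R)(CR)^d\,d\log R+Cnd\log(nT)\le nT\kappa^{C'd}$. ∎

## B Main Theorems for the Construction

We first state the lemmas that we need. A well is *active* at a point if it attains the minimum under consideration. A function is *$C$-semiconcave* if subtracting $\frac C2\|\cdot\|^2$ makes it concave.

**Lemma B.1.**

(i) A full call Run$(j)$ has $K_j\in[\lambda_j^6/s^6,\,2\lambda_j^6/s^6]$ stages and lasts at most $s^6K_j$. Moreover, $\tau_{\rm end}\le2s^6K$ and $\lambda_J\le s^{1.2}K^{0.2}$. For every $X\ge1$, some schedule has $K\in[X/2,X]$.

(ii) When a variable is added or removed, restriction maps a party's states of the larger frame onto its states of the smaller frame. In each step of an operation, this map is injective for at least one party.

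(iii) If the tables are planted on $P$, each frame has exactly one state owned by both parties. Its indices are those of $P$.

(iv) If two states differ in a non-moving variable of level $i$, their positions are at least $\rho_i/2$ apart. This remains true when the code of the moving variable is scaled by a factor in $[0,1]$.

**Lemma B.2.** For arbitrary tables, $G_A$ and $G_B$ are $C$-semiconcave, are at least $-\tau_{\rm end}-1$, and equal $-\tau+\|y\|^2$ near the origin. For planted tables, $G$ is $C$-semiconcave and $G=\max\{G_A,G_B\}$.

**Lemma B.3.** Let the tables be planted. Let $\xi$ be a convex combination of the gradients of the active wells of $G$ at $(\tau,y)$, and suppose that $\|\xi\|\le0.1$. Then one of the following holds.

(a) The point $y$ is within $W_J$ of the position of the last true state.

(b) The time $\tau$ lies in some stage $k$. With $u^*=\operatorname{code}(\sigma_k)$, we have $\|u-u^*\|\ge0.01$ and $\langle\xi_u,u-u^*\rangle\ge0$.

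The hints exclude case (b), which gives the reduction.

**Lemma B.4.** Suppose that $\|\zeta_k\|\le11t$ and $\|\zeta_{i,k}\|\le10t+\Lambda$ for all $i,k$, where $\Lambda\ge1$. Then each local function is $4t^{20}\Lambda$-smooth, and $f(0)-\inf f\le3s^6K$. If the tables are planted on $P$ and the hints are correct, a fixed decoding map sends every point with $\|\nabla f\|\le t^{-9}$ to $P(c_{\rm last})$.

We now randomize the instance. Choose $P$ uniformly, and then choose $(\alpha,\beta)$ uniformly among the tables planted on $P$. The tables determine $P$, and distinct entries are independent given $P$. Independently for each $k$, choose $w_k\in[M]$ uniformly, and choose $h_k$ uniformly subject to $h_k(w_k)=\sigma_k$.

Call $\Pi$ a *transcript* if, for all inputs, planted or not,
$$\Pr(\Pi=\pi\mid\alpha,\beta,h,w)=A_\pi(\alpha,h)\,B_\pi(\beta,w)$$
with nonnegative factors.

**Lemma B.5.** Suppose that a transcript $\Pi$ takes at most $\exp(Ks^{m/6})$ values, and that some function of it equals $P(c_{\rm last})$ with probability at least $2/3$. Then
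$$I(w;\Pi\mid\alpha,\beta,h)>Km\log s .$$

Thus a successful protocol reveals information proportional to $K$, although its answer is short. The last lemma makes this information expensive when Bob's hints are noisy.

**Lemma B.6.** Let $\mu\in\mathbb R^{\bar d}$ be random, with $\|\mu\|^2\le V$. Let $(\omega_1,\dots,\omega_{n_B})$ be independent of $\mu$, with density at most $e^\Gamma$ relative to the standard Gaussian law on $\mathbb R^{\bar dn_B}$. Let $\Pi$ be a function of $(\mu+\omega_i)_i$ with at most $e^b$ values, whose level sets are product sets. For every integer $1\le q\le n_B$ and every $0<\eta\le1/2$,
$$I(\mu;\Pi)\le2qV+\frac bq+\frac{2\Gamma}\eta+\frac{\eta\,\bar d\,n_B}q .$$

**Proof of Theorems 6.1(a) and 6.2(a).**

*Reduction.* In Lemma B.4, smoothness times gap divided by squared tolerance is at most $t^{39}\Lambda K$. If $T\ge t^{39}\Lambda$, choose a schedule with
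$$\frac T{2t^{39}\Lambda}\le K\le\frac T{t^{39}\Lambda}.\tag{3}$$
Rescaling arguments and values then gives instances with parameters $L,\Delta,\epsilon$.

Fix the protocol's random string so that it succeeds with probability at least $2/3$ on the random instance. Let $\Pi$ consist of the broadcasts, the messages of Alice's workers, and the decoded index. Grouping the server with Bob shows that $\Pi$ is a transcript. This remains true if Bob's vectors contain independent noise. The transcript takes at most $2^U$ values. By Lemmas B.4 and B.5,
$$U>Ks^{m/6}\qquad\text{or}\qquad \mathcal I:=I(w;\Pi\mid\alpha,\beta,h)>Km\log s.\tag{4}$$

*Noiseless hints.* Take $\zeta_{i,k}=e_{w_k}$ and $\Lambda=1$. With $s=s_0$, (4) and $\mathcal I\le U$ give $U\ge Km\ge cdT$.

For Theorem 6.2(a), take instead $s=\lfloor\kappa^{1/400000}\rfloor$. Then $t^{40}\le\kappa\le T$, and (3) gives $K\ge tT/(2\kappa)$. Given Alice's input, $\Pi$ is determined by the broadcasts and the decoded index. By Lemma B.1(i),
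$$\mathcal I\le D+1+\log N_J\le D+2+0.4\,m\log s+\tfrac m{15}\log K .$$
The second alternative of (4) would therefore give $D\ge Km>dT/\kappa$. So the first holds, and $U>Ks^{m/6}\ge T\kappa^{cd-1}$.

*Noisy hints.* Take $s=\max\{s_0,\lceil n^{12/m}\rceil\}$, so that $t^{45}\le C_1n^{C_1/d}$ for an absolute constant $C_1$. If $n^{C_1/d}\ge\sqrt n$, the bound $cdT$ already proves Theorem 6.1(a). Otherwise $t^{39}\sqrt n\le T$, and we use (3) with $\Lambda=\sqrt n$. Put
$$\zeta_{i,k}=e_{w_k}+\frac{\sqrt{n_B}}{2t\sqrt m}\,\omega_{i,k}.$$
The $\omega_{i,k}$ are standard Gaussian vectors, conditioned on the event that every $\|\omega_{i,k}\|$ and every $\|\sum_i\omega_{i,k}\|/\sqrt{n_B}$ is at most $2t\sqrt m$. The hints are then correct, and Lemma B.4 applies.

For each $k$, this condition fails with probability at most $(n+1)e^{-t^2m/2}\le t^{-20}/2$. The conditioned law therefore has density at most $e^\Gamma$ with $\Gamma=Kt^{-20}$. We extend the protocol to all Gaussian samples by letting a worker replace any $\zeta_{i,k}$ of norm above $10t+\sqrt n$ by zero.

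Suppose that $U\le mKn_B/t^6$. Since $m,n\le s^{m/12}$, the first alternative of (4) fails. If $n_B<t^5$, then $\mathcal I\le U\le mK$, so the second fails too.

If $n_B\ge t^5$, condition on $(\alpha,\beta,h)$. Each complete execution then corresponds to a product set of observations of Bob's workers. Apply Lemma B.6 to the execution, with
$$\mu=2t\sqrt{m/n_B}\,(e_{w_k})_k,\quad \bar d=mK,\quad V=\frac{400t^4mK}{n_B},\quad q=\Big\lfloor\frac{n_B}{t^5}\Big\rfloor,\quad\eta=t^{-10}.$$
The vector $\mu$ determines $w$, and the execution determines $\Pi$. Hence
$$\mathcal I\le mK\big(800/t+2/t+2t^{-10}+2t^{-5}\big)\le mK,$$
which again contradicts (4). Therefore $U>mKn_B/t^6\ge cd\sqrt n\,T/t^{45}$, as required. ∎

## C Supporting Lemmas

**Proof of Lemma B.1.** (i) We have $\prod_{i=1}^j\lambda_i=\lambda_j^6/s^6$ and $\prod_i(1+1/\lambda_i)\le2$, which bounds $K_j$. A call of level $j\ge1$ has at most 14 steps of its own per iteration, each of length $\rho_{j+1}=\lambda_{j-1}^{5.76}$. Its duration per stage is therefore at most
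$$s^{4.8}+14\sum_{i\ge0}\lambda_i^{5.76}/K_i\le s^{4.8}+14s^6\sum_{i\ge0}\lambda_i^{-0.24}\le s^6 .$$
This also holds for the shortened outer call. Since $K\ge K_{J-1}$, we have $\rho_{J+1}\le\lambda_{J-1}^6\le s^6K$, which gives the bounds on $\tau_{\rm end}$ and $\lambda_J$. The possible values of $K$ start at 1, and consecutive values have ratio at most 2.

(ii) Contexts outlive their keys, and a share entry does not involve the index of the key being operated on. So dropping the moving variable only drops constraints.

Conversely, every owned state extends. A token is forced for Alice, and is free or forced for Bob. During an operation, the index of the key is free for Alice and forced for Bob. In a stage it is free for both. The color is then forced.

(iii) In a common state, the color entry of every key has $\alpha=\beta$, so it is on $P$. This determines all indices and colors, and Alice's rule determines the token. The resulting state satisfies Bob's rule because the tables are planted.

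(iv) In the register of the differing variable, let $i'\ge i$ be the highest level at which the states differ. The variable of that level is not the moving one, which is lowest in its register. Its two codes are at least $\rho_{i'}$ apart. By (1), lower levels shift each position by at most $\rho_{i'}/100$. ∎

**Proof of Lemma B.2.** Before the schedule starts, the only wells are the root and one static tube, and both are true. At later times, give tubes and discs the level of their step, and give the final tubes level $J$.

*Localization.* Every non-root well of level $j$ has a *parent*: the room of level $j+1$ whose state is the restriction of its own. The same party owns the parent, since only color rules apply at an opening. The parent has radius at least $\rho_{j+1}/10$ and has not begun to close.

Until Run$(j)$ ends, the parent's age is at most $\rho_{j+2}+2\lambda_j^6\le3\lambda_j^6$. Its floor thus exceeds that of the well by less than $9\lambda_j^6=W_j^2$. After $\tau_{\rm end}$, the excess is at most $2\tau_{\rm end}+2<W_J^2$.

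By (1), the parent's base $B'$ contains the $W_j$-neighborhood of the well's base $B$. For $y\notin B'$, this gives $\operatorname{dist}(y,B)\ge\operatorname{dist}(y,B')+W_j$. Comparing the two wells inside and outside $B'$, we obtain
$$\text{an active non-root well of level }j\text{ has }\operatorname{dist}(y,B)\le W_j.\tag{5}$$

*Regularity.* Wells appear and disappear only where this does not change the minimum:

- Tubes match across step boundaries, by Lemma B.1(ii).
- A new room starts above its tube, and a disc starts equal to a tube.
- The tubes inserted in a stage are no lower than their disc until time $\tau'$.
- A room or disc of level $j$ has been raised by more than $W_j^2$ when it disappears, so it lies above its parent.

Thus $G_A$, $G_B$ and $G$ are locally minima of finitely many wells.

For $r\ge0$, the function $(\|y\|-r)_+^2$ is twice the squared distance from $(y,r)$ to a convex cone, so it is 4-smooth. At level $j$, centers and radii have speed at most $CR_j/\rho_{j+1}\le1$ and acceleration at most $CR_j/\rho_{j+1}^2\le1/W_j$. Floors are 2-smooth. By (5), every non-root well is $C$-smooth near the points where it is active.

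The root is $C$-semiconcave everywhere, because its radius is convex and 1-Lipschitz and $(\|y\|-r)_+^2$ is nonincreasing in $r$. Semiconcavity with a fixed constant is a local property and is preserved by minima. The lower bound and the formula near the origin follow from the definitions of the floors.

*The maximum.* Both parties own all true wells, so $G_A,G_B\le G$. Take an active well of each party at the same point. It suffices to show that one of the two is true.

Suppose first that at least one is a room, and choose a room of highest level $i$ among the two. The root is true, so assume $i\le J$. Restrict both states to the frame at which this room opened. By (1) and (5), the positions of both restrictions are within $\rho_i/5$ of $y$. They coincide by Lemma B.1(iv). Both parties therefore own the room's state, so the room is true.

Now suppose that both wells are tubes or discs, of level $j$. By (1), (5) and Lemma B.1(iv), two tubes agree in all non-moving variables. Static tubes therefore have a common state, which is true. Moving tubes have a common restriction to the smaller frame, and this restriction is true. By Lemma B.1(ii), one party owns only its true extension.

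Finally, a stage directly follows an open step of level 1. If one of the wells is a disc, the argument for rooms with $i=1$ shows that its state is true. ∎

**Proof of Lemma B.3.** Every well $\varphi$ satisfies
$$\|\nabla_y\varphi\|=2\operatorname{dist}(y,B),\qquad|\partial_\tau\varphi-b'|\le\|\nabla_y\varphi\|.$$
Every room has $b'\ge1$ and $b\ge-\tau+1$.

*Case 1: $\tau$ is not in the last quarter of a stage.* Besides rooms, there is one true well to consider, a tube or a disc. Call it the inner well. In the third quarter of a stage we may ignore the tube: it is no lower than the disc, so it has the same gradient wherever it is active.

By (1) and (5), an active well forces $y$ into the base of every room that encloses it. The exceptions are the initial interval and the open steps, where the tube and the growing room are concentric. So all nonzero $y$-gradients of active wells point in one direction. If $a_\varphi$ are the weights defining $\xi$, then
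$$\|\xi_y\|=\sum_\varphi a_\varphi\|\nabla_y\varphi\|,\qquad\Big|\sum_\varphi a_\varphi b_\varphi'\Big|\le|\xi_\tau|+\|\xi_y\|\le0.2 .$$
Rooms alone cannot satisfy the last inequality, so the inner well is active. If $\tau\ge\tau_{\rm end}$, then (5) gives (a).

Otherwise its floor has slope $-1$, so its weight lies in $[0.4,1)$. Some room is then active too. Comparing floors shows that $y$ is at distance at least 1 from the base of the inner well. Thus $\|\xi_y\|\ge0.8$, a contradiction.

*Case 2: $\tau$ is in the last quarter of stage $k$.* As before, the disc or the tube is active. So $y$ lies in the base of every true room, and each room has gradient $(1,0)$. As functions of $u$, the disc and the tube are convex and are minimized at $u^*$. Hence $\langle\xi_u,u-u^*\rangle\ge0$.

Suppose that $\|u-u^*\|<0.01$. If the disc is active, then
$$(\tau-\tau')^2+(\|u\|-R_0)_+^2\le\|u-u^*\|^2,$$
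so its gradient is within $0.04$ of the tube's. Replace it by the tube's gradient. This turns $\xi$ into a vector $(1-2a,\,2a(y-y^*))$ of norm at most $0.14$, where $y^*$ is the tube's base and $1-a$ is the weight of the rooms.

Hence $0.43\le a\le0.57$, and a room is active. The tube is no lower than that room, so $\|y-y^*\|\ge1$. This is a contradiction, and (b) follows. ∎

**Proof of Lemma B.4.** We use the standard properties of Moreau envelopes. Suppose that $\varphi+\frac a2\|\cdot\|^2$ is finite and convex, and that $b\ge2a$. Then $\min_{x'}\{\varphi(x')+\frac b2\|x'-x\|^2\}$ has a unique minimizer $\hat x$. It is a $b$-smooth function of $x$, with gradient $b(x-\hat x)\in\partial\varphi(\hat x)$.

*Smoothness and gap.* By Lemma B.2, $g_A$ and $g_B$ are $t$-smooth. Applying the envelope properties with $a=2t$ shows that $F_A$ and $F_B$ are $t^{20}$-smooth.

We have $\|S\|\le2t^2$, $\|DS\|\le C$ and $\|D^2S\|\le C/t^2$. The function $\Phi$ is nonnegative, 1-smooth and $t^2$-Lipschitz. In each of the sums defining the hints, the terms have disjoint supports. Hence $H_A$ is 1-smooth and $H_B^{\zeta_i}$ is $\Lambda$-smooth. Since $n/n_A\le3$ and $n/n_B\le2$, the smoothness claim follows. For $H=H_A+H_B^\zeta$, the same bounds give
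$$H\ge-1,\qquad\|\nabla H\|\le C/t,\qquad\|\nabla H_A\|\le Ct^{-5}.$$

Next, $F_A\ge0$ and $2(g_B(x')-v')_+\ge-\tau_{\rm end}-1-v'$, so $f\ge-\tau_{\rm end}-3$. Semiconcavity at the origin gives $g_X(0)\le1/t$, so $f(0)\le1$. Lemma B.1(i) now bounds the gap.

*From the sum to the maximum.* Assume that the tables are planted and the hints are correct. Define $g$ from $G$ as $g_X$ was defined from $G_X$. Then $g$ is $t$-smooth, and $g=\max\{g_A,g_B\}$.

Let $\|\nabla f(x,z,v)\|\le t^{-9}$, and put $\eta=t^{-20}$. For $X\in\{A,B\}$ there is $\gamma_X\in[0,2]$ with
$$\nabla F_X=\gamma_X(\nabla g_X(x_X),-1),\qquad x_X=x-\eta\gamma_X\nabla g_X(x_X).$$
Here $g_X(x_X)\ge v+\eta\gamma_X$ if $\gamma_X>0$, and the reverse inequality holds if $\gamma_X<2$. Smoothness gives
$$\|\nabla g_X(x_X)-\nabla g_X(x)\|\le4t\eta\|\nabla g_X(x)\|.$$
The derivative of $f$ in $v$ gives $|\gamma_A+\gamma_B-1|\le t^{-9}$, so both multipliers are less than 2.

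By symmetry, assume that $g_B(x)=g(x)$. Then $\nabla g_B(x)=\xi:=\nabla g(x)$, and smoothness yields $g(x)\le v+C\eta(1+\|\xi\|^2)$.

If $\gamma_A>0$, smoothness also yields $g_A(x)\ge g_A(x_A)\ge v$. The function $g-g_A$ is nonnegative and $2t$-smooth, so in that case
$$\|\xi-\nabla g_A(x)\|^2\le4t\,(g-g_A)(x)\le Ct\eta(1+\|\xi\|^2).$$
Whether or not $\gamma_A=0$, it follows that
$$\|\nabla_x(F_A+F_B)-\xi\|\le(t^{-9}+Ct^{-9.5})(1+\|\xi\|).$$
Together with $\|\nabla H\|\le C/t$, this gives
$$\|\xi\|\le C/t,\qquad\|\nabla(g+H)(x,z)\|\le4t^{-9}.\tag{6}$$

*The hints.* The vector $\xi$ is a supergradient of $G$ at $\hat x=x+\xi/t$. It is therefore a convex combination of active gradients there, and Lemma B.3 applies at $\hat x$. Suppose that case (b) holds for stage $k$. Then $\theta_k(\tau)=1$.

For $\|a\|\le11t$, put $\psi_a=\Phi-\langle a,S\rangle$. This function is 2-smooth, and
$$\langle\nabla\psi_a(p),p-a\rangle\ge\|p-a\|\min\{1,\|p-a\|\}.\tag{7}$$
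Indeed, its gradient is $p-a$ when $\|p\|\le t^2$, and is $t^2p/\|p\|+O(t)$ otherwise.

The $z$-component of (6) gives $\|\nabla\psi_{\zeta_k}(z)\|\le C/t$. By (7), $\|z-\zeta_k\|\le1$, so $\|z-e_{w_k}\|\le2$. Hence $\nabla_uH=t^{-8}\nabla\psi_{u^*}(u)$.

Let $\hat u$ be register 0 of $\hat x$. By case (b) and (7), the component of $\nabla_u(g+H)$ in the direction $\hat u-u^*$ is at least $t^{-8}(0.01-C/t^2)$. This contradicts (6).

So case (a) holds, and $y$ is within $W_J+1$ of the last true position. Rounding to the nearest position of the last frame recovers $P(c_{\rm last})$. ∎

**Proof of Lemma B.5.** Put $\delta=10^{-4}$, $Q=s^{m/6}$ and $N=4N_0$. Then $\log(2N)\le m\log s=\delta\log M$. Suppose, for a contradiction, that $I(w;\Pi\mid\alpha,\beta,h)\le\delta K\log M$.

Choose a stage $k$ uniformly and independently. In the *null experiment*, $h_k$ is a uniform map independent of $w_k$, and all other data are drawn as before.

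*Step 1: one hint can be removed.* We show that the laws of $(k,\alpha,\beta,h,\Pi)$ in the two experiments are within $6\delta$ in total variation.

Fix $k$, the tables, $w_{<k}$ and all maps other than $h_k$. In both experiments, the probability of $\pi$ given $(h_k,w_k)$ is the same product $a_\pi(h_k)b_\pi(w_k)$. The factor $b_\pi$ averages over $w_{>k}$, and it depends only on the tables, $w_{<k}$ and $h_{>k}$. Let $\bar b_\pi$ be its mean over $[M]$.

Call $w\in[M]$ *heavy* if $b_\pi(w)>\sqrt M\,\bar b_\pi$. Call the map $h_k$ *biased* if
$$\frac NM\sum_{w\text{ not heavy}}b_\pi(w)\,\mathbf 1\{h_k(w)=\sigma_k\}>(1+\delta)\bar b_\pi .$$
The original law of $(h_k,w_k)$ has density $N\mathbf 1\{h_k(w_k)=\sigma_k\}$ relative to the null law. So for an unbiased $h_k$, the original probability of $(h_k,\pi)$ with $w_k$ not heavy is at most $1+\delta$ times the null probability of $(h_k,\pi)$. The total variation distance is thus at most
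$$\delta+\Pr(w_k\text{ heavy})+\Pr(h_k\text{ biased}),$$
with probabilities taken in the original experiment. We bound these two terms, conditioning on the tables throughout.

There are at most $\sqrt M$ heavy values, and they are determined by $(\Pi,h,w_{<k})$. Hence
$$H(w_k\mid\Pi,h,w_{<k})\le\log(2M)-\tfrac12\Pr(w_k\text{ heavy})\log M .$$
Also $H(w_k\mid h,w_{<k})\ge\log(M/N)$, because $I(w_k;h_k)\le\log N$. Subtracting and using the chain rule over $k$, we find that the average probability of a heavy value is at most $4\delta$.

By Hoeffding's inequality, a uniform map is biased with probability at most $\exp(-2\delta^2\sqrt M/N^2)$. Conditioning on $h_k(w_k)=\sigma_k$ multiplies this by at most $N$. Given $(w,h_{>k})$, the set of biased maps is determined by $\Pi$. Fano's inequality therefore gives
$$\Pr(h_k\text{ biased})\le\frac{I(h_k;\Pi\mid w,h_{>k})+\log2}{2\delta^2\sqrt M/N^2-\log N}.$$
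The information terms sum to at most $KQ$. Since $Q,N\le M^\delta$, the average is at most $\delta$. This completes Step 1.

*Step 2: a second path.* Call a key *changed* if it is the key of stage $k$, or if it has positive level and is created after stage $k$. Define $P'$ by giving each changed key $c$ an independent uniform index different from $P(c)$, and keeping all other indices. The pair $(P,P')$ is exchangeable given $k$, and $P'(c_{\rm last})\ne P(c_{\rm last})$. Let $\mathcal S$ be the set of entries that are on $P'$ but not on $P$.

Associate each color entry of a positive-level key with the operation that creates the key. Entries of operations before stage $k$ involve no changed key.

Consider an entry of an operation after stage $k$, and let Run$(j)$ be the smallest call containing both the operation and the stage. The entry involves a changed key of level at least $j-1$:

- If the operation is in a later subcall, take the key $c$ of that iteration.
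- For the share entry of the call's own Create$(c')$, take $e$ if the iteration contains stage $k$, and $c$ otherwise.
- For the call's other entries, take $c'$.

For a fixed entry, at most $K_j$ stages lead to a given $j$. A level-0 color entry can belong to $\mathcal S$ for only one $k$. Thus every entry $\iota$ satisfies
$$\Pr(\iota\in\mathcal S\mid P)\le\frac1K\sum_{j\ge1}\frac{K_j}{N_{j-1}-1}\le\frac{s^{8-m/3}}K.\tag{8}$$
The same case analysis shows that a share entry on both paths precedes stage $k$. Both paths therefore prescribe the same sum there.

*Step 3: the transcript barely depends on $\mathcal S$.* Generate each color entry off $P$ as follows. Choose a uniform ordered *split* of $[4]$ into two pairs. Then draw Alice's color from the first pair and Bob's from the second, uniformly and independently.

Let $\Omega_0$ consist of $P$, the contents of the entries on $P$, all splits, and $h$. Put $\Omega=(\Omega_0,k,P')$. Given $\Omega_0$, the pairs $Z_\iota=(\alpha_\iota,\beta_\iota)$ off $P$ are independent. So for a fixed value of $\Omega_0$, a fixed set $\mathcal S$ and any ordering of the entries,
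$$I(Z_{\mathcal S};\Pi)\le\sum_{\iota\in\mathcal S}I(Z_\iota;\Pi\mid Z_{<\iota}).$$
The sum of these terms over all $\iota$ is at most $KQ$. In the original experiment, $(k,P')$ is independent of everything else given $P$. Hence (8) gives
$$I(Z_{\mathcal S};\Pi\mid\Omega)\le s^{8-m/6}\le s^{-3}.$$

By Pinsker's inequality, redrawing $Z_{\mathcal S}$ given $\Omega$ changes the law of $(\Omega,Z_{\mathcal S},\Pi)$ by at most $\delta$. The redrawing rule is the same in both experiments. By Step 1, the null experiment therefore satisfies
$$\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(\Pi\mid\Omega,Z_{\mathcal S}),\operatorname{Law}(\Pi\mid\Omega)\big)\le13\delta.\tag{9}$$

*Step 4: planting both paths.* Work in the null experiment, and condition on all of $\Omega$ except the splits on $\mathcal S$. Let $\mathcal L_{ab}$ be the law of $\Pi$ when Alice's and Bob's entries on $\mathcal S$ are set to arbitrary values $a$ and $b$. Their remaining inputs are independent. So $\mathcal L_{ab}(\pi)$ is a function of $(a,\pi)$ times a function of $(b,\pi)$, and
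$$\sum_\pi\sqrt{\mathcal L_{ab}(\pi)\mathcal L_{a'b'}(\pi)}=\sum_\pi\sqrt{\mathcal L_{ab'}(\pi)\mathcal L_{a'b}(\pi)}.\tag{10}$$

Choose $a,a',b,b'$ independently across the entries of $\mathcal S$:

- At a color entry, let $(a,a',b,b'')$ be a uniform ordering of $[4]$, and put $b'=a$.
- At a share entry of an operation on $c$, let $a,a',b$ be independent and uniform, and put $b'=P'(c)-a$.

Given the splits $(\{a,a'\},\{b,b''\})$, both $(a,b)$ and $(a',b)$ have the conditional law of $Z_{\mathcal S}$. Given the splits $(\{a',b''\},\{a,b\})$, so do $(a',b)$ and $(a',b')$. Four applications of (9) yield $\mathbb E\,\mathrm{TV}(\mathcal L_{ab},\mathcal L_{a'b'})\le52\delta$.

The affinity $\mathcal A$ of two laws, as in (10), satisfies $1-\mathcal A\le\mathrm{TV}\le\sqrt{2(1-\mathcal A)}$. Hence
$$\mathbb E\,\mathrm{TV}(\mathcal L_{ab'},\mathcal L_{a'b})\le\sqrt{104\delta}<0.11 .$$
The inputs $(a',b)$ reproduce the null experiment. So with the inputs $(a,b')$, the answer equals $P(c_{\rm last})$ with probability at least $2/3-6\delta-0.11>1/2$.

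With $(a,b')$, however, the experiment is symmetric in $P$ and $P'$. Entries on either path have the planted law, and all others have the off-path law. The hint of stage $k$ is null. Every other hint points to a value shared by both paths, because level-0 keys have empty context. The answer therefore equals $P'(c_{\rm last})$ with the same probability. These two events are disjoint, a contradiction. ∎

**Proof of Lemma B.6.** Let $Y=\mu+\omega_0/\sqrt{4q}$, where $\omega_0$ is an independent standard Gaussian vector. Then $I(\mu;Y)\le2qV$. We bound $I(\mu;\Pi\mid Y)$ by simulating $\Pi$ from $Y$.

*A reference law.* Partition the workers into groups $A$ with $q\le|A|<2q$. For a group, put
$$\Sigma_A=|A|^{-1/2}\sum_{i\in A}\omega_i,\qquad r^2=\frac{|A|}{4q}\le\frac12 .$$
In the reference law for this group, the $\omega_i$ are independent standard Gaussians and $\omega_0=r\Sigma_A+\sqrt{1-r^2}\,\omega'$, with $\omega'$ an independent standard Gaussian.

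The vectors $\omega_i-\omega_0/\sqrt{4q}$ are then jointly independent of $\omega_0$. So the group's observations can be sampled from $Y$ without knowing $\mu$. Sampling all groups independently given $Y$ produces a law $Q(\pi\mid Y)=\prod_AQ_A(\pi\mid Y)$. Here $Q_A$ is the probability that group $A$ falls in its factors of the product set of $\pi$.

*One value of $\Pi$.* Let $p_\mu(\pi)$ be the probability of $\pi$ under independent standard Gaussian noise, and fix $\mu,\pi$ with $p_\mu(\pi)>0$. Conditioned on $\pi$, these noise vectors remain independent. Let $\nu_i$ be their laws and $\bar\omega_i$ their means. Let $b_i$ be the relative entropy of $\nu_i$ with respect to the standard Gaussian law, so that $\sum_ib_i=-\log p_\mu(\pi)$.

Talagrand's (1996) inequality couples $\omega_i\sim\nu_i$ with a standard Gaussian $\tilde\omega_i$ so that $\mathbb E\|\omega_i-\tilde\omega_i\|^2\le2b_i$. Take these couplings independently. Define $\tilde\Sigma_A$ from the $\tilde\omega_i$, and set $\omega_0=r\tilde\Sigma_A+\sqrt{1-r^2}\,\omega'$, which is standard Gaussian.

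Consider the relative entropy of this law of $(\omega_0,(\omega_i)_{i\in A})$ with respect to the reference law. Conditioning first on $(\omega_i)$ and using convexity bounds it above by
$$\sum_{i\in A}b_i+\tfrac12\mathbb E\|\Sigma_A-\tilde\Sigma_A\|^2 .$$
Conditioning first on $\omega_0$ bounds it below by $-\mathbb E_Y\log Q_A(\pi\mid Y)$, since the observations always lie in the product set. Expanding the square and summing over the groups gives
$$\mathbb E_Y\log\frac{p_\mu(\pi)}{Q(\pi\mid Y)}\le\frac1q\log\frac1{p_\mu(\pi)}+X,\qquad X=\sum_A\frac1{2|A|}\sum_{i\ne j\in A}\langle\bar\omega_i,\bar\omega_j\rangle.\tag{11}$$

*Averaging.* Under standard Gaussian noise, $X=\mathbb E[\Xi\mid\mu,\Pi]$, where $\Xi$ is the same quadratic form evaluated at the $\omega_i$. Its matrix has trace zero, operator norm at most $1/2$, and squared Frobenius norm at most $\bar dn_B/(4q)$. Jensen's inequality and diagonalization give
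$$\log\mathbb Ee^{\eta X}\le\log\mathbb Ee^{\eta\Xi}\le\eta^2\bar dn_B/q .$$

Write $\mathbb E'$ and $p'_\mu$ for expectation and probability under the actual noise. Since $p'_\mu\le e^\Gamma p_\mu$,
$$\mathbb E'X\le\frac\Gamma\eta+\frac{\eta\bar dn_B}q,\qquad\mathbb E'\log\frac1{p_\mu(\Pi)}\le b+\Gamma .$$
In the actual experiment, $Y$ and $\Pi$ are independent given $\mu$. By (11),
$$I(\mu;\Pi\mid Y)\le\mathbb E'\log\frac{p'_\mu(\Pi)}{Q(\Pi\mid Y)}\le\Gamma+\frac{b+\Gamma}q+\frac\Gamma\eta+\frac{\eta\bar dn_B}q .$$
Adding $I(\mu;Y)\le2qV$ and using $\eta\le1/2$ completes the proof. ∎
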